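\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The inverse problem for semivalues and Johnston type power indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alon and Edelman showed that some power distributions stay away from all Banzhaf vectors, however large the committee is. Kurz asked which other power indices admit bounds of their type. We answer this question for the class of \emph{sharing indices}. These pay the critical members of winning coalitions, are unaffected by null players, and range from no sharing to equal sharing of a coalition's payoff. Examples are the Banzhaf, Shapley-Shubik and Johnston indices. Each sharing index is described by a probability measure $\mu$ on $[0,1]$ and sharing factors $\psi_c$. If $\mu$ is not a point mass, an Alon-Edelman type result exists if and only if an explicit Cheeger inequality holds. If $\mu$ is a point mass, we determine the worst-case $\Vert\cdot\Vert_1$-error of the inverse problem for $n$ players. It has order $\min_{c\le n}\sqrt{c}\,\psi_c$, for simple and for weighted games, and an Alon-Edelman type result exists if and only if it does not tend to zero. In particular, every power distribution on $n$ players is within $O(1/\sqrt n)$ of the normalized Johnston index of a weighted game on the same players, and this order is optimal.
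\end{abstract}

\maketitle

\section{Introduction}

Suppose that the members of a council have agreed on the share of influence that each of them should have, and on a power index for measuring it. They then need a voting rule whose power distribution is close to the agreed one. This is the inverse power index problem. Heuristic and exact methods are compared in \cite{KN}, and algorithmic and hardness results can be found in \cite{DDS,DP}. We are interested in how small the error can be made at all.

The number of voting rules grows very fast with the number of players, which suggests that the error is small in a large committee. For the Shapley-Shubik index and targets without large entries, this follows from Neyman's limit theorem \cite{Neyman}. Alon and Edelman \cite{AE} found that it is false for the Banzhaf index and general targets. If $k$ players hold all but an $\varepsilon$-fraction of the power, then the power distribution is within $O(k\varepsilon)$ of that of a $k$-player game. Consequently $(\frac34,\frac14,0,\dots,0)$ cannot be approximated well with any number of players.

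Kurz \cite{K16} proved such \emph{Alon-Edelman type results} for several further indices, among them the Public Good and the Deegan-Packel index. He also showed that no rounding procedure, in a broad sense, yields one for the Johnston index, and he proposed to classify power indices along this distinction; see also \cite[Research question 11]{K14}. Positive answers were conjectured for the Shapley-Shubik index and the $p$-binomial semivalues \cite[Conjecture 12]{K14}, and general semivalues were left open. Further obstructions for some indices come from bounds on the power of the largest player \cite{K18}. We know of no earlier criterion that explains which indices have an Alon-Edelman type result. Nor do we know of a standard index for which the error has been shown to vanish uniformly over all targets.

This paper provides both. We consider indices that pay each critical member of a winning coalition an amount depending on the size of the committee, the size of the coalition, and the number $c$ of its critical members. We require that null players change nothing and that the dependence on $c$ ranges between that of a semivalue and equal division. Such a \emph{sharing index} has a probabilistic description. An approval rate $p$ is drawn from a measure $\mu$, the players approve independently at this rate, and the payoffs are discounted by a factor $\psi_c(p)$. We prove two main results.

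Theorem~\ref{thm_main} gives a necessary and sufficient condition for a sharing index to admit an Alon-Edelman type result. For semivalues the condition is Cheeger's isoperimetric inequality for $\mu$ on the log-odds scale. It holds in the two conjectured cases. It fails for the average of two different binomial semivalues, and there are even semivalues for which every finitely supported target can be approximated by adding players.

Theorem~\ref{thm_rate} concerns a fixed approval rate, the model behind the Banzhaf and the Johnston index. There the worst-case error for $n$ players has the exact order $\min_{c\le n}\sqrt c\,\psi_c$. So the obstruction of Alon and Edelman is the only one: when it is absent, weighted games approximate all targets uniformly, without additional players. For $\psi_c=c^{-a}$ the transition occurs at $a=\frac12$, halfway between the Banzhaf index ($a=0$) and the Johnston index ($a=1$).

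The proofs build on earlier ideas. Rounding the reduced games and controlling the loss by an isoperimetric inequality is the method of \cite{AE}. We combine it with an inequality of Talagrand \cite{Tal} and with Russo's formula, whose connection to the Shapley value is exploited e.g.\ in \cite{KL}. The negative results use a parametric game from \cite{K16} and its dual. For the upper bound in Theorem~\ref{thm_rate} we imitate a random quota, cf.\ \cite{DS}, by slightly unbalancing the weights within many pairs of players. We then apply the lemma of Knaster, Kuratowski and Mazurkiewicz. Fixed point arguments for the inverse problem were suggested heuristically by Leech, see \cite[Subsection 1.1]{K12}.

Section~\ref{sec_games} fixes the notation and Section~\ref{sec_indices} introduces sharing indices. The classification is proved in Section~\ref{sec_AE} and the worst-case error is determined in Section~\ref{sec_rate}. Section~\ref{sec_conclusion} lists open problems. Two technical lemmas are proved in Appendices~\ref{app_A} and~\ref{app_B}.

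\section{Binary voting procedures}
\label{sec_games}

We write $[n]=\{1,\dots,n\}$ and $(k,n]=[n]\setminus[k]$.

\begin{definition}
A \emph{simple game} is a monotone function $v:2^{[n]}\to\{0,1\}$ with $v(\emptyset)=0$ and $v([n])=1$. A coalition $S$ is \emph{winning} if $v(S)=1$. The game is \emph{weighted}, written $v=[q;w_1,\dots,w_n]$, if there are $q>0$ and $w_i\ge0$ such that $S$ wins exactly when $w(S)=\sum_{i\in S}w_i\ge q$. The two classes are denoted by $\mathcal S_n$ and $\mathcal T_n$.
\end{definition}

A player $i\in S$ is \emph{critical} in $S$ if $v(S)=1$ and $v(S-i)=0$. We let $c(S)$ be the number of critical players in $S$. A player who is never critical is a \emph{null player}. The same terms apply to the two constant functions, which have no critical players.

Let $\Delta_n$ be the unit simplex in $\mathbb R^n$. Vectors of different lengths are compared after appending zeros. For non-negative $x\neq0$ we put $\widehat x=x/\Vert x\Vert_1$. The triangle inequality gives
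\begin{equation}\label{eq_norm}
\Vert\widehat x-\widehat y\Vert_1\le 2\Vert x-y\Vert_1/\Vert x\Vert_1 .
\end{equation}

A \emph{$p$-random} coalition contains each player independently with probability $p$. We use the following known facts.

\begin{lemma}
Let $v$ be a monotone $\{0,1\}$-valued function on the subsets of a finite set, let $0<p<1$, let $B$ be $p$-random, and put $g(p)=\PP_p(v(B)=1)$. Then
\begin{align}
\E_p\,c(B)&=p\,g'(p),\label{eq_russo}\\
g(p)(1-g(p))&\le p(1-p)\,g'(p),\label{eq_poincare}\\
\E_p\sqrt{c(B)}&\ge\kappa_p\min\{g(p),1-g(p)\},\label{eq_talagrand}
\end{align}
where $\kappa_p>0$ depends only on $p$.
\end{lemma}

Equation \eqref{eq_russo} is the Margulis-Russo formula and \eqref{eq_poincare} is the Poincar\'e inequality, see \cite[Chapter 8]{OD}. Inequality \eqref{eq_talagrand} is Talagrand's isoperimetric inequality \cite{Tal} with its logarithmic factor dropped.

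We also need the \emph{KKM lemma} \cite{KKM}: if $K_1,\dots,K_\ell\subseteq\Delta_\ell$ are closed and every $\lambda\in\Delta_\ell$ lies in some $K_i$ with $\lambda_i>0$, then the $K_i$ have a common point.

\section{Power indices}
\label{sec_indices}

Our indices are induced by counting functions in the sense of \cite{K16}.

\begin{definition}\label{def_sharing}
A \emph{sharing index} is a power index of the form
$$
P_i(v)=\sum_{S\,:\,i\text{ is critical in }S}\gamma\big(n,|S|,c(S)\big)\qquad(v\in\mathcal S_n),
$$
where the numbers $\gamma(n,s,c)>0$, $1\le c\le s\le n$, satisfy $\gamma(1,1,1)=1$ and
\begin{enumerate}
\item[(S1)] $\gamma(n,s,c)=\gamma(n+1,s,c)+\gamma(n+1,s+1,c)$;
\item[(S2)] $\gamma(n,s,c)$ is non-increasing in $c$, and $c\cdot\gamma(n,s,c)$ is non-decreasing in $c$.
\end{enumerate}
\end{definition}

When a null player joins the committee, every coalition splits into two, and (S1) says that the two together pay as much as before. Hence $P$ is unaffected by adding or removing null players. By (S2), a further critical member neither raises the individual payoff nor lowers the total payoff of a coalition. The condition $\gamma(1,1,1)=1$ only fixes the scale. For the constant functions we have $P=0$.

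The next lemma extends the representation of semivalues by Dubey, Neyman and Weber \cite{DNW}.

\begin{lemma}\label{lemma_rep}
The sharing indices are exactly those given by
$$
\gamma(n,s,c)=\int\psi_c(p)\,p^{s-1}(1-p)^{n-s}\,d\mu(p),
$$
where $\mu$ is a probability measure on $[0,1]$ with $\mu((0,1))>0$, and the $\psi_c$ are Borel functions such that $\psi_1=1$, $\psi_c(p)$ is non-increasing in $c$, and $c\,\psi_c(p)$ is non-decreasing in $c$.
\end{lemma}

\begin{proof}
Such numbers clearly satisfy Definition~\ref{def_sharing}. Conversely, put $G_c(a,b)=\gamma(c+a+b,c+a,c)$ for $a,b\ge0$. By (S1) we have $G_c(a,b+1)=G_c(a,b)-G_c(a+1,b)$, so the sequence $G_c(\cdot,0)$ is completely monotone. Hausdorff's moment theorem \cite[VII.3]{Feller} gives a finite measure $\mu_c$ on $[0,1]$ with $G_c(a,b)=\int p^a(1-p)^b\,d\mu_c$. Condition (S2) reads
$$
\tfrac{c}{c+1}\,G_c(a+1,b)\le G_{c+1}(a,b)\le G_c(a+1,b).
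$$
Approximating non-negative continuous functions by their Bernstein polynomials, we obtain $\frac c{c+1}\,p\,\mu_c\le\mu_{c+1}\le p\,\mu_c$. Thus $\mu_{c+1}=\varphi_c\,p\,\mu_c$ for a Borel function with $\frac c{c+1}\le\varphi_c\le1$. Take $\mu=\mu_1$ and $\psi_c=\varphi_1\cdots\varphi_{c-1}$. Finally, $\gamma(3,2,1)>0$ implies $\mu((0,1))>0$.
\end{proof}

For $\psi_c=1$ we get the \emph{semivalue} $\Psi^\mu$. It is the Shapley-Shubik index if $\mu$ is the Lebesgue measure, the $p$-binomial semivalue if $\mu$ is the point mass $\delta_p$, and the Banzhaf index if $\mu=\delta_{1/2}$. For $\psi_c=1/c$ we get the \emph{equal division} version of $\Psi^\mu$. For $\mu=\delta_{1/2}$ this is the Johnston index \cite{Johnston}, scaled by $2^{1-n}$. Indices that count only minimal winning coalitions are not sharing indices.

From now on $P$ is a sharing index with data $\mu$ and $(\psi_c)$. Let $\rho$ be the density of the absolutely continuous part of $\mu$, and put
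$$
\psi_\infty=\lim_{c\to\infty}\psi_c,\qquad F(t)=\mu([0,t]),\qquad H(t)=\min\{F(t),1-F(t)\}.
$$
If $\mu=\delta_p$, then $0<p<1$ and we put
$$
\theta_n=\min_{1\le c\le n}\sqrt c\,\psi_c(p).
$$
Since $\psi_1=1$ and $\psi_c\ge1/c$, we have $n^{-1/2}\le\theta_n\le1$. We use the convention $\psi_0=0$.

\section{Alon-Edelman type bounds}
\label{sec_AE}

\begin{definition}\label{def_AE}
The index $P$ \emph{admits an Alon-Edelman type result} if for every $k\ge1$ there is a number $f(k)$ with the following property. For all $n>k$ and $v\in\mathcal S_n$ there is a game $v'\in\mathcal S_k$ with
$$
\Vert\widehat P(v)-\widehat P(v')\Vert_1\le f(k)\sum_{i=k+1}^n\widehat P_i(v).
$$
\end{definition}

In \cite{K16} the game $v'$ has to arise from $v$ by a so-called shortening function. Our negative results need no such restriction, and our positive results use an explicit rounding.

\begin{theorem}\label{thm_main}
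A sharing index admits an Alon-Edelman type result if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $\mu=\delta_p$ is a point mass and $\inf_{c\ge1}\sqrt c\,\psi_c(p)>0$.
\item[(b)] $\mu$ is not a point mass and there is a constant $K$ with
\begin{equation}\label{eq_cheeger}
\min\{F(t),1-F(t)\}\le K\,t(1-t)\,\psi_\infty(t)\,\rho(t)
\end{equation}
for Lebesgue-almost all $t\in(0,1)$.
\end{enumerate}
In these cases $v'$ can be chosen weighted whenever $v$ is weighted. In all other cases the property fails already for $k=2$ and weighted games $v$.
\end{theorem}

A point mass satisfies \eqref{eq_cheeger} trivially, so for semivalues the criterion is just \eqref{eq_cheeger} with $\psi_\infty=1$. In the variable $\log\frac t{1-t}$ the density $\rho(t)$ becomes $t(1-t)\rho(t)$. The criterion is then the usual one-dimensional form of Cheeger's inequality, see \cite{BH}.

The reason for this condition is that many small players can jointly detect whether the approval rate exceeds $t$, and so switch the large players from one game to another. This gives them an aggregated power of about $t(1-t)\psi_\infty(t)\rho(t)$, while it mixes the two games in the proportion $F(t):1-F(t)$.

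\subsection{Shortenings and positive results}

In this subsection we assume $\mu(\{0,1\})=0$. This holds in case (a). It also holds in case (b): an atom at $0$ or $1$ keeps $H$ bounded away from zero near that endpoint, and then \eqref{eq_cheeger} contradicts the integrability of $\rho$.

Fix $v\in\mathcal S_n$ and $k<n$, and let $B$ be a $p$-random subset of $(k,n]$. For $A\subseteq[k]$ let $d_A$ be the number of members of $B$ that are critical in $A\cup B$. Put
$$
g_A(p)=\PP_p\big(v(A\cup B)=1\big),\qquad\pi_A(p)=p^{|A|}(1-p)^{k-|A|},\qquad\xi=\sum_{i=k+1}^nP_i(v).
$$
If $d_A\ge1$, then $c(A\cup B)\le(k+1)d_A$, and hence $\psi_{c(A\cup B)}\ge\psi_{d_A}/(k+1)$. Therefore
\begin{equation}\label{eq_xi}
\xi=\sum_A\int\frac{\pi_A}{p}\,\E_p\big[d_A\psi_{c(A\cup B)}\big]\,d\mu
\ \ge\ \frac1{k+1}\sum_A\int\frac{\pi_A}{p}\,\E_p\big[d_A\psi_{d_A}\big]\,d\mu .
\end{equation}
We also need the functions
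$$
\omega_A(p)=\one_{A\neq\emptyset}\,\frac{\pi_A(p)}{p}+(k-|A|)\,\frac{\pi_A(p)}{1-p}.
$$
Each $\omega_A$ is a sum of at least one and at most $k$ terms $p^a(1-p)^b$ with $a,b\ge0$ and $a+b=k-1$. We have $\omega_A\le k$ and $p(1-p)\omega_A\le k\pi_A$.

For a monotone $u:2^{[k]}\to\{0,1\}$, let $P^p_i(u)$ be the sum of $\psi_{c(A)}(p)\,\pi_A(p)/p$ over all $A$ in which $i$ is critical for $u$. Thus $P(u)=\int P^p(u)\,d\mu$.

\begin{lemma}\label{lemma_compare}
Let $u_p:2^{[k]}\to\{0,1\}$ be monotone functions depending measurably on $p$. Then
$$
\sum_{i=1}^k\Big|P_i(v)-\int P_i^p(u_p)\,d\mu\Big|\le k(k+1)\,\xi+k\sum_A\int\omega_A(p)\,\big|g_A(p)-u_p(A)\big|\,d\mu .
$$
\end{lemma}

\begin{proof}
For $i\le k$ we have
$$
P_i(v)=\sum_{A\ni i}\int\frac{\pi_A}{p}\,\E_p\big[\one_{i\text{ critical in }A\cup B}\ \psi_{c(A\cup B)}\big]\,d\mu .
$$
Suppose that $d_A=0$ and that $v(A'\cup B)=u_p(A')$ for $A'=A$ and for all $A'=A-l$ with $l\in A$. Then $A\cup B$ has the same critical players in $v$ as $A$ has in $u_p$, so the payoffs agree. Otherwise they differ by at most $1$. The event $v(A'\cup B)\ne u_p(A')$ has probability $|g_{A'}(p)-u_p(A')|$. So the left hand side of the claim is at most
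$$
k\sum_{A\ne\emptyset}\int\frac{\pi_A}{p}\Big(\PP_p(d_A\ge1)+|g_A-u_p(A)|+\sum_{l\in A}|g_{A-l}-u_p(A-l)|\Big)d\mu .
$$
Since $d\psi_d\ge1$ for $d\ge1$, the first terms contribute at most $k(k+1)\xi$ by \eqref{eq_xi}. The other terms are collected using $\pi_A/p=\pi_{A-l}/(1-p)$.
\end{proof}

\begin{definition}
Fix a median $p_0\in(0,1)$ of $\mu$. The \emph{median rounding} of $v$ is the function $u:2^{[k]}\to\{0,1\}$ with $u(A)=1$ if and only if $g_A(p_0)>\frac12$.
\end{definition}

For $\mu=\delta_{1/2}$ this is the rounding of \cite{AE}. The function $u$ is monotone, so it is a simple game or constant. If $v$ has weights $w$, then $g_A(p_0)$ is a non-decreasing function of $w(A)$, so $u$ is weighted or constant.

\begin{lemma}\label{lemma_round}
Let $u$ be the median rounding of $v\in\mathcal S_n$.
\begin{enumerate}
\item If $\mu=\delta_p$, then $\Vert P(v)-P(u)\Vert_1\le L\xi/\theta_n$, where $L$ depends only on $k$ and $p$.
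\item If (b) holds, then $\Vert P(v)-P(u)\Vert_1\le L\xi$, where $L$ depends only on $k$ and $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The players in $(k,n]$ contribute $\xi$ to the norm. By Lemma~\ref{lemma_compare} it remains to bound $\sum_A\int\omega_A|g_A-u(A)|\,d\mu$. Put
$$
\varepsilon_A=|g_A(p_0)-u(A)|=\min\{g_A(p_0),1-g_A(p_0)\}.
$$

(1) Here $p_0=p$, and $d\psi_d\ge\theta_n\sqrt d$ for $0\le d\le n$. Applying \eqref{eq_talagrand} to $B\mapsto v(A\cup B)$ and using \eqref{eq_xi}, we get
$$
\sum_A\omega_A\varepsilon_A\le\frac{k}{(1-p)\kappa_p}\sum_A\frac{\pi_A}{p}\,\E_p\sqrt{d_A}\le\frac{k(k+1)}{(1-p)\kappa_p}\cdot\frac{\xi}{\theta_n}.
$$
As $\theta_n\le1$, the claim follows.

(2) Let $I_A=\int_0^1\omega_A(t)g_A'(t)H(t)\,dt$. We use \eqref{eq_cheeger}, and then \eqref{eq_russo} and \eqref{eq_xi} together with $\psi_d\ge\psi_\infty$ for $d\geq 1$. This gives
\begin{equation}\label{eq_IA}
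\sum_AI_A\le kK\sum_A\int\pi_A\,g_A'\,\psi_\infty\,d\mu\le k(k+1)K\,\xi .
\end{equation}
We have $|g_A(p)-u(A)|\le|g_A(p)-g_A(p_0)|+\varepsilon_A$, and we bound the contribution of each summand by a multiple of $I_A$.

Put $\Lambda=\min\{p_0,1-p_0\}^{-k}$. If $t$ lies between $p$ and $p_0$, then $p^a(1-p)^b\le\Lambda t^a(1-t)^b$ for $0\le a,b\le k$, and so $\omega_A(p)\le\Lambda\omega_A(t)$. Moreover, $\mu([0,t))\le H(t)$ for $t<p_0$ and $\mu((t,1])=H(t)$ for $t>p_0$. By Fubini's theorem,
\begin{align*}
\int\omega_A\,|g_A-g_A(p_0)|\,d\mu
&=\int_0^{p_0}g_A'(t)\int_{[0,t)}\omega_A\,d\mu\,dt+\int_{p_0}^1g_A'(t)\int_{(t,1]}\omega_A\,d\mu\,dt\\
&\le\Lambda I_A .
\end{align*}

Since $\mu$ is not a point mass, we can fix $t_0\in(0,1)$ with $t_0\ne p_0$ and $H(t_0)>0$. Let $U$ be the open interval between $t_0$ and $p_0$. On $U$ we have $H\ge H(t_0)$, and $\omega_A$ is bounded below by a positive constant. Hence $D_A=\int_Ug_A'(t)\,dt$ is at most a constant times $I_A$. For $t\in U$, inequality \eqref{eq_poincare} gives
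$$
g_A'(t)\ge4g_A(t)(1-g_A(t))\ge2\min\{g_A(t),1-g_A(t)\}\ge2(\varepsilon_A-D_A).
$$
Integrating over $U$ yields $\varepsilon_A\le\big(1+\frac1{2|U|}\big)D_A$. As $\omega_A\le k$, the claim follows from \eqref{eq_IA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}, sufficiency]
In both cases Lemma~\ref{lemma_round} gives $\Vert P(v)-P(u)\Vert_1\le L'\xi$ with $L'$ independent of $n$ and $v$. Put $\varepsilon=\xi/\Vert P(v)\Vert_1$ and $f(k)=2L'$. If $u$ is not constant, take $v'=u$ and apply \eqref{eq_norm}. If $u$ is constant, then $P(u)=0$ and so $f(k)\varepsilon\ge2$. In that case every $v'\in\mathcal T_k$ will do.
\end{proof}

\subsection{Two parameterized classes of weighted games and negative results}

Now $\mu$ may again have atoms at $0$ and $1$. For $1\le r<N$ consider the following games with two large players and $N$ players of weight one:
$$
v^\vee_{N,r}=[N+r;\,N+r,\,N,\,1,\dots,1],\qquad v^\wedge_{N,r}=[N+r+1;\,N+1,\,r,\,1,\dots,1].
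$$
In $v^\vee_{N,r}$ player $1$ wins alone, and player $2$ wins with $r$ small players. This is a member of the parametric family in \cite{K16}. In $v^\wedge_{N,r}$ player $1$ wins with player $2$ or with $r$ small players. Put
$$
b(p)=\binom Nrp^r(1-p)^{N-r},\qquad g(p)=\sum_{j\ge r}\binom Njp^j(1-p)^{N-j}.
$$
In both games a small player is critical only in coalitions with exactly one large and $r$ small players, and these coalitions have $r+1$ critical members. Since $rb=pg'$, we have in both games
$$
\xi=\int p(1-p)\,g'\,\psi_{r+1}\,d\mu .
$$
Let $R=\int(1-p)(1-\psi_{r+1})\,b\,d\mu$. Going through the subsets of $\{1,2\}$ gives
\begin{align}
v^\vee_{N,r}:&& P_2&=\int(1-p)g\,d\mu-R,& P_1-P_2&=\int(1-g)\,d\mu+R,\label{eq_or}\\
v^\wedge_{N,r}:&& P_2&=\int\psi_2\,p(1-g)\,d\mu,& P_1-P_2&=\int g\,d\mu-R.\label{eq_and}
\end{align}

Call $t\in(0,1)$ \emph{regular} if, for every $c\geq 1$, the distribution function of the measure $p(1-p)\psi_c\,\mu$ has the derivative $t(1-t)\psi_c(t)\rho(t)$ at $t$. By Lebesgue's differentiation theorem almost every $t$ is regular. A regular point is not an atom of $\mu$. The next lemma is proved in Appendix~\ref{app_A}.

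\begin{lemma}\label{lemma_cut}
If $t$ is regular, $N\to\infty$ and $r=tN+O(1)$, then
$$
\limsup\int p(1-p)\,g'\,\psi_r\,d\mu\le t(1-t)\,\psi_\infty(t)\,\rho(t).
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_main}, necessity]
Assume that Definition~\ref{def_AE} is satisfied for $k=2$ and all weighted $v$. The normalized power vectors of two-player games are $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. Hence the games above satisfy
\begin{equation}\label{eq_test}
\min\{P_1,\,P_2,\,|P_1-P_2|\}\le f(2)\,\xi .
\end{equation}

First let $\mu=\delta_p$. Take $N=\lceil r/p\rceil$ and let $r\to\infty$. Then $g(p)\to\frac12$ and $b(p)=O(r^{-1/2})$. For $v^\vee_{N,r}$ the left hand side of \eqref{eq_test} tends to $(1-p)/2$ by \eqref{eq_or}, while $\xi=O(\sqrt r\,\psi_{r+1}(p))$. Since all $\psi_c$ are positive, (a) follows.

Now suppose that $\mu$ is not a point mass. Let $t$ be regular, $r=\lceil tN\rceil$ and $N\to\infty$. Then $b\to0$ and $g(p)\to\one_{p>t}$ for $\mu$-almost all $p$. Put
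$$
y(t)=\int_{(t,1]}(1-p)\,d\mu,\qquad z(t)=\int_{[0,t)}\psi_2\,p\,d\mu .
$$
By \eqref{eq_or}--\eqref{eq_test}, dominated convergence and Lemma~\ref{lemma_cut}, both $\min\{y(t),F(t)\}$ and $\min\{z(t),1-F(t)\}$ are at most $f(2)\,t(1-t)\psi_\infty(t)\rho(t)$.

Let $t_*$ be a median of the restriction of $\mu$ to $(0,1)$. There is a constant $a\in(0,1]$ with $y(t)\ge a$ for $t<t_*$ and $z(t)\ge a$ for $t>t_*$. So for $t\ne t_*$ one of the two minima is at least $aH(t)$. This proves \eqref{eq_cheeger} with $K=f(2)/a$.
\end{proof}

\subsection{Applications}

\begin{corollary}\label{cor_examples}
\begin{enumerate}
\item The $p$-binomial semivalues, $0<p<1$, admit an Alon-Edelman type result. So does $\Psi^\mu$ for every beta distribution $\mu$, and in particular the Shapley-Shubik index.
\item No sharing index admits one if the support of $\mu$ is disconnected.
\item No sharing index with $\psi_c=1/c$ admits one.
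\end{enumerate}
\end{corollary}

\begin{proof}
The binomial semivalues satisfy (a). If $\mu$ has a density proportional to $t^{\alpha-1}(1-t)^{\beta-1}$, then $H(t)/(t(1-t)\rho(t))$ is continuous and has the limits $1/\alpha$ and $1/\beta$ at the endpoints. So (b) holds. In (2), inequality \eqref{eq_cheeger} fails in a gap of the support. In (3) we have $\sqrt c\,\psi_c\to0$ and $\psi_\infty=0$.
\end{proof}

For binomial semivalues, the arXiv version of \cite{K16} conjectures that one may use the $(p,k)$-rounding, which declares $A$ winning if $g_A(\frac12)>p$. For $p\ne\frac12$ this has to be replaced by the condition $g_A(p)>\frac12$ used above. Indeed, take $t$ strictly between $p$ and $\frac12$ and consider $v^\vee_{N,\lceil tN\rceil}$. Then $\xi\to0$, and one of $g(p)$ and $g(\frac12)$ tends to $0$ while the other tends to $1$. So the normalized power tends to one of $(1,0)$ and $(\frac12,\frac12)$, and the $(p,2)$-rounding produces the other.

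An index without an Alon-Edelman type result may still have targets that cannot be approximated. Let $P$ be the average of two different binomial semivalues, which falls under Corollary~\ref{cor_examples}(2). Apply Lemma~\ref{lemma_round}(1) with $k=2$ to both summands. This shows that $P(v)$ is within $O(\xi)$ of a fixed finite set of vectors. By \eqref{eq_norm}, only finitely many targets $(\sigma_1,\sigma_2,0,\dots)$ are limits of normalized power vectors.

The opposite behavior also occurs among semivalues, for instance if $\mu$ is the Cantor distribution.

\begin{proposition}\label{prop_dense}
Suppose that $\mu$ has no atoms and that $\psi_\infty\rho=0$ almost everywhere. Then for all $k$, $\sigma\in\Delta_k$ and $\eta>0$ there is a weighted game $v$ with at least $k$ players and $\Vert\widehat P(v)-\sigma\Vert_1<\eta$.
\end{proposition}

\begin{proof}
For $w\in\Delta_k$ and $0<p<1$ let $u_p=[1-p;w]$, and put $\Phi(w)=\int P^p(u_p)\,d\mu\neq0$. Unless $p$ is one of the finitely many numbers $t_A=1-w(A)$, the game $u_p$ is locally constant in $w$. As $\mu$ has no atoms, $\Phi$ is continuous. Also $\Phi_i(w)=0$ if $w_i=0$. The KKM lemma, applied to the sets $\{w:\widehat\Phi_i(w)\ge\sigma_i\}$, gives a point where $\widehat\Phi=\sigma$. After a small perturbation we have $\Vert\widehat\Phi(w)-\sigma\Vert_1<\eta$, and every $t_A$ with $\emptyset\ne A\ne[k]$ is regular with $\psi_\infty(t_A)\rho(t_A)=0$.

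Let $v_N=[1;w,\frac1{N+1},\dots,\frac1{N+1}]$ with $N$ small players. Then $g_\emptyset=0$ and $g_{[k]}=1$. Every other $A$ needs $r_A=\lceil t_A(N+1)\rceil$ small players to win and satisfies $\pi_A\le p(1-p)$. By the equality in \eqref{eq_xi} and Lemma~\ref{lemma_cut},
$$
\xi\le\sum_{\emptyset\ne A\ne[k]}\int p(1-p)\,g_A'\,\psi_{r_A}\,d\mu\longrightarrow0 .
$$
Moreover $g_A(p)\to u_p(A)$ for $\mu$-almost all $p$. Lemma~\ref{lemma_compare} now gives $\Vert P(v_N)-\Phi(w)\Vert_1\to0$.
\end{proof}

\section{The worst case over all power distributions}
\label{sec_rate}

We now allow arbitrary targets and no additional players. For $\mathcal V\in\{\mathcal S,\mathcal T\}$ define the \emph{worst-case error}
$$
\operatorname{err}_n(\mathcal V)=\max_{\sigma\in\Delta_n}\ \min_{v\in\mathcal V_n}\Vert\widehat P(v)-\sigma\Vert_1 .
$$

\begin{theorem}\label{thm_rate}
For every $p\in(0,1)$ there are constants $a_p,b_p>0$ such that every sharing index with $\mu=\delta_p$ satisfies
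$$
a_p\,\theta_n\le\operatorname{err}_n(\mathcal S)\le\operatorname{err}_n(\mathcal T)\le b_p\,\theta_n\qquad\text{for all }n\ge2 .
$$
\end{theorem}

Together with Theorem~\ref{thm_main} this gives:

\begin{corollary}
For a sharing index with $\mu=\delta_p$, exactly one of the following holds: it admits an Alon-Edelman type result, or $\operatorname{err}_n(\mathcal T)\to0$. If $\psi_c=c^{-a}$ with $0\le a\le1$, both worst-case errors have order $\min\{1,n^{1/2-a}\}$. For the Johnston index they have order $1/\sqrt n$.
\end{corollary}

In this section and in Appendix~\ref{app_B} we write $\psi(c)=\psi_c(p)$. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

\begin{proof}[Proof of the lower bound]
Let $\sigma=(\frac34,\frac14,0,\dots,0)$, which has distance at least $\frac12$ from the normalized power vector of every two-player game. This settles $n=2$. For $n>2$ let $v\in\mathcal S_n$ and $D=\Vert\widehat P(v)-\sigma\Vert_1$, so that $\sum_{i>2}\widehat P_i(v)\le D$. As in the proof of sufficiency above, Lemma~\ref{lemma_round}(1) gives $v'\in\mathcal S_2$ with $\Vert\widehat P(v)-\widehat P(v')\Vert_1\le2LD/\theta_n$. Hence $\frac12\le(1+2L/\theta_n)D$, and $D=\Omega(\theta_n)$.
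\end{proof}

\subsection{A family of weighted games}

Let $c_0\le n$ attain the minimum in the definition of $\theta_n$. Put $m=\lceil c_0/5\rceil$ and $\delta=m^{-1/2}$. From $1\le m\psi(m)\le c_0\psi(c_0)$ we get
\begin{equation}\label{eq_delta}
\delta\le m\,\delta\,\psi(m)\le\sqrt5\,\theta_n .
\end{equation}
The error never exceeds $2$. By \eqref{eq_delta} we may therefore assume that $m$, and with it $n$, is larger than any given constant depending on $p$. Let $\alpha=\max\{p,1-p\}$, and let $r=O(\log n)$ be the least integer with $\alpha^r\le n^{-5}$. Then
$$
k:=n-2m-r\ge n/2\ge m .
$$

We divide the players into three groups. The players $1,\dots,k$ are \emph{singles}. The next $2m$ players form $m$ \emph{pairs}, the $j$th of which consists of the \emph{upper} player $k+2j-1$ and the \emph{lower} player $k+2j$. The last $r$ players are \emph{tie-breakers}. Singles and lower players are called \emph{free}. We list the free players as $1=i_1<\dots<i_\ell$, where $\ell=k+m$.

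\begin{definition}\label{def_family}
For $\lambda\in\Delta_\ell$ let $v_\lambda$ be the following weighted game. The free player $i_j$ has weight $\lambda_j+\dots+\lambda_\ell$. Each upper player has the weight of its partner plus $\delta$. The $l$th tie-breaker has weight $\delta2^{-l}$. The quota $q$ is $p$ times the total weight.
\end{definition}

The weights of the free players are non-increasing and $w_1=1$. Let $S$ be $p$-random, and let $e=w(S)-q$ be its \emph{excess}. A player $i\in S$ is critical if and only if $0\le e<w_i$. We work with
$$
J_i=J_i(\lambda)=p\,P_i(v_\lambda)=\E\big[\one_{i\text{ critical in }S}\ \psi(c(S))\big].
$$

The pairs with exactly one supporter add a noise of constant standard deviation and step size $\delta$ to the excess. This noise acts like a random quota. The next lemma shows that it hardly distorts the distribution of power, whatever $\lambda$ is. For $x\in\mathbb R^n$, let $x^\circ$ arise from $x$ by giving each upper player the entry of its partner and each tie-breaker the entry zero.

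\begin{lemma}\label{lemma_distortion}
Let $s=(w_1^2+\dots+w_k^2)^{1/2}\in[1,\sqrt n]$. Uniformly in $\lambda\in\Delta_\ell$ we have
$$
\Vert J\Vert_1=\Omega(1/s)\qquad\text{and}\qquad\Vert J-J^\circ\Vert_1=O(\theta_n/s).
$$
\end{lemma}

The proof is given in Appendix~\ref{app_B}. The tie-breakers make $J$ almost continuous.

\begin{lemma}\label{lemma_jumps}
Every $\lambda^*\in\Delta_\ell$ has a neighborhood in which $|J_i(\lambda)-J_i(\lambda^*)|\le2n^{-4}$ for all $i$.
\end{lemma}

\begin{proof}
If the excess of $S$ at $\lambda^*$ is not in $\{0,w_1,\dots,w_n\}$, then $S$ has the same critical players for all $\lambda$ near $\lambda^*$. Given all other votes, the $2^r$ voting patterns of the tie-breakers lead to distinct excesses, and each pattern has probability at most $\alpha^r$. So the remaining coalitions have total probability at most $(n+1)\alpha^r\le2n^{-4}$. All payoffs lie in $[0,1]$.
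\end{proof}

\subsection{Choosing the weights}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_rate}]
By symmetry we may assume $\sigma_1\ge\dots\ge\sigma_n$. For $1\le j\le\ell$ put
$$
D_j(\lambda)=J_{i_j}(\lambda)-J_{i_{j+1}}(\lambda),\qquad\tau_j=(\sigma_{i_j}-\sigma_{i_{j+1}})/\sigma_1,
$$
where entries with index $i_{\ell+1}$ are zero. Then $\tau\in\Delta_\ell$ and $\sum_jD_j=J_1$.

If $\lambda_j=0$, then $D_j(\lambda)=0$. Indeed, for $j<\ell$ the players $i_j$ and $i_{j+1}$ then have the same weight, and for $j=\ell$ the player $i_\ell$ has weight zero. Consequently
$$
\sum_{j:\lambda_j>0}D_j=J_1\ge\sum_{j:\lambda_j>0}\tau_jJ_1 .
$$
So the closures of the sets $\{\lambda:D_j(\lambda)\ge\tau_jJ_1(\lambda)\}$ satisfy the hypothesis of the KKM lemma. Let $\lambda^*$ be a common point, and evaluate everything at $\lambda^*$.

By Lemma~\ref{lemma_jumps} we have $D_j-\tau_jJ_1\ge-6n^{-4}$ for all $j$. These numbers sum to zero, so each partial sum has absolute value at most $6n^{-3}$. Summing from $j$ to $\ell$ gives $|J_{i_j}-\sigma_{i_j}J_1/\sigma_1|\le6n^{-3}$, and thus
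$$
\Vert J^\circ-(J_1/\sigma_1)\,\sigma^\circ\Vert_1\le6n^{-2}.
$$
Since $\theta_n/s\ge1/n$, Lemma~\ref{lemma_distortion} yields
$$
\Vert J-(J_1/\sigma_1)\,\sigma^\circ\Vert_1=O(\theta_n)\,\Vert J\Vert_1 .
$$
By \eqref{eq_norm}, $\widehat J=\widehat P(v_{\lambda^*})$ is within $O(\theta_n)$ of the normalization of $\sigma^\circ$. (If $J_1=0$, the last display forces $\theta_n=\Omega(1)$, and this statement is trivial.)

Finally, $\sigma$ is sorted. So its differences within the pairs sum to at most $\sigma_{k+1}\le2/n$, and its last $r$ entries sum to at most $r/n$. Hence $\Vert\sigma-\sigma^\circ\Vert_1\le(r+2)/n=O(\theta_n)$. A second application of \eqref{eq_norm} completes the proof.
\end{proof}

\section{Conclusion and future work}
\label{sec_conclusion}

For sharing indices, the existence of an Alon-Edelman type result is decided by isoperimetry: by Talagrand's inequality on the cube if the approval rate is fixed, and by Cheeger's inequality on the line otherwise. For a fixed approval rate, the quantity $\theta_n$ that decides this question also gives the order of the worst-case error. The negative result for the Johnston index in \cite{K16} thus has a positive counterpart, since for this index all targets can be approximated in large committees.

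Several questions remain. We have not optimized $f(k)$. Our proof gives $O(k^3)$ in case (a) and a bound exponential in $k$ in case (b), whereas $2k+2$ is known for the Banzhaf index \cite{K16}. If $\mu$ is not a point mass and \eqref{eq_cheeger} fails, there may or may not be finitely supported targets that cannot be approximated, and we have no criterion that separates these cases. Finally, the weights in Theorem~\ref{thm_rate} come from a topological argument. It would be useful to compute weights of the same quality in polynomial time.

\appendix

\section{Details for the parameterized weighted games}
\label{app_A}

\begin{proof}[Proof of Lemma~\ref{lemma_cut}]
Fix $c$, and put $\nu=p(1-p)\psi_c\,\mu$ and $a=t(1-t)\psi_c(t)\rho(t)$. For large $N$ we have $\psi_r\le\psi_c$. So it suffices to show $\limsup\int g'\,d\nu\le a$ and then to let $c\to\infty$.

The function $g'(p)=N\binom{N-1}{r-1}p^{r-1}(1-p)^{N-r}$ is a unimodal probability density. Its mode is $\frac{r-1}{N-1}=t+O(1/N)$ and its maximum is $O(\sqrt N)$. By Hoeffding's inequality it tends to zero uniformly outside every neighborhood of $t$. Let $h_N$ equal $\max g'$ on the closed interval between $t$ and the mode, and let it equal $g'$ elsewhere. Then $h_N\ge g'$ and $\int_0^1h_N\,dp=1+o(1)$. Every non-empty set $\{h_N>y\}$ is an interval containing $t$.

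Let $\eta>0$. As $t$ is regular, $\nu(I)\le(a+\eta)|I|$ for all sufficiently short intervals $I$ containing $t$. For large $N$ this applies to all sets $\{h_N>y\}$ with $y>\eta$. Therefore
$$
\int g'\,d\nu\le\int_0^\infty\nu(\{h_N>y\})\,dy\le\eta\,\nu([0,1])+(a+\eta)(1+o(1)).
$$
Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Details for the worst-case error}
\label{app_B}

We prove Lemma~\ref{lemma_distortion}. Fix $\lambda$, and let $u_1\ge\dots\ge u_m$ be the weights of the lower players. Every single has a weight in $[u_1,1]$.

\subsection{The distribution of the excess}

Let $n_j$ be the number of members of the $j$th pair in $S$. Let $M$ be the number of pairs with $n_j=1$, and let $V$ count those among them whose upper player is in $S$. Let $\beta\in[0,\delta)$ be the total weight of the tie-breakers in $S$. Then
$$
e=X+Y+\delta\big(V-\tfrac M2\big)+\beta,
$$
where
$$
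X=\sum_{i=1}^kw_i(\one_{i\in S}-p),\qquad Y=\sum_{j=1}^m\big(u_j+\tfrac\delta2\big)(n_j-2p)-\E\beta .
$$
The three random objects $X$, $(Y,M,V)$ and $\beta$ are independent. The variable $M$ is binomial with parameters $m$ and $2p(1-p)$. Let $\mathcal F$ be the $\sigma$-algebra generated by the votes of the singles and by $n_1,\dots,n_m$. Given $\mathcal F$, the variable $V$ is binomial with parameters $M$ and $\frac12$, and $e-\beta$ lies in a fixed coset of $\delta\mathbb Z$.

We have $\sum_{i\le k}w_i^3\le s^2$. By the Berry-Esseen theorem \cite[XVI.5]{Feller}, the distribution function of $X$ is therefore uniformly within $O(1/s)$ of that of a centered normal variable with variance $p(1-p)s^2$. This has two consequences. First,
\begin{equation}\label{eq_upper}
\PP(X\in I)=O(1/s)\quad\text{for every interval $I$ of length }1 .
\end{equation}
Second, there is a constant $L_1$ with
\begin{equation}\label{eq_lower}
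\PP(|X+y|\le L_1)=\Omega(1/s)\quad\text{for all }|y|\le4s .
\end{equation}
To see this, note that for $L_0\le s$ the normal variable lies within $L_0$ of $-y$ with probability $\Omega(L_0/s)$. For a suitable constant $L_0$ this exceeds the approximation error by $1/s$, which settles the case $s\ge L_0$. If $s<L_0$, Chebyshev's inequality gives $\PP(|X|\le s)\ge\frac34$. So $L_1=5L_0$ works in both cases.

Next put $Q=\max_{|t|\le3}\PP(e-\beta=t\mid\mathcal F)$. We claim that
\begin{equation}\label{eq_Q}
\E\,Q=O(\delta/s).
\end{equation}
The standard estimate for binomial coefficients gives
$$
\PP\big(V-\tfrac M2=z\mid\mathcal F\big)=O\big((M+1)^{-1/2}\big)\exp\big(-z^2/(M+1)\big).
$$
Since $M+1\le2m=2\delta^{-2}$, it follows that
$$
Q=O\big((M+1)^{-1/2}\big)\exp\big(-(X+Y)^2/4\big).
$$
By \eqref{eq_upper}, the conditional expectation of the last factor given $(Y,M)$ is $O(1/s)$. Moreover,
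$$
\E(M+1)^{-1/2}\le\big(\E(M+1)^{-1}\big)^{1/2}\le\big(2p(1-p)(m+1)\big)^{-1/2}=O(\delta).
$$
This proves \eqref{eq_Q}. The argument does not use the size of $Y$. It therefore remains valid, with $m-1$ pairs, if the two votes of one pair are fixed.

Conditioning on $\mathcal F$ and $\beta$, we deduce from \eqref{eq_Q} that
\begin{equation}\label{eq_window}
\PP(t\le e<t+\delta)=O(\delta/s)\qquad\text{for }0\le t\le1 .
\end{equation}

\subsection{The total power}

Since $c\psi(c)\ge1$ for $c\ge1$, and $w_1=1$, we have
$$
\Vert J\Vert_1=\E\big[c(S)\psi(c(S))\big]\ge\PP(1\in S,\ 0\le e<1).
$$
From $m\le k$ we get $\sum_ju_j^2\le s^2$, and hence $\E Y^2\le s^2+\frac14+\delta^2\le3s^2$. For large $m$, the conditions $|Y|\le4s$ and $M\ge p(1-p)m$ therefore hold together with probability at least $\frac12$. Changing the vote of player $1$ to ``yes'' moves $X$ by at most $1$. So by \eqref{eq_lower} and independence, the event
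$$
\{1\in S,\ \ |X+Y|\le L_1+1,\ \ M\ge p(1-p)m\}\in\mathcal F
$$
has probability $\Omega(1/s)$.

On this event the conditional variance of $\delta(V-M/2)$ lies between $p(1-p)/4$ and $1/4$. Given $\mathcal F$ and $\beta$, the condition $0\le e<1$ requires this variable to lie in a unit interval at bounded distance from the origin. By the central limit theorem this has probability $\Omega(1)$ for large $m$. Thus $\Vert J\Vert_1=\Omega(1/s)$.

\subsection{The tie-breakers}

The $l$th tie-breaker can be critical only if $0\le e<\delta2^{-l}$. This forces $|e-\beta|<\delta$, which leaves at most two values of $e-\beta$ given $\mathcal F$. For each of them, $\beta$ must lie in a given half-open interval of length $\delta2^{-l}$. Once the votes of the later tie-breakers are fixed, at most one voting pattern of the first $l$ tie-breakers achieves this. So the entries of $J$ belonging to tie-breakers sum to at most
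$$
2\,\E Q\sum_{l\ge1}\alpha^l=O(\delta/s)=O(\theta_n/s),
$$
where we used \eqref{eq_Q} and \eqref{eq_delta}.

\subsection{The pairs}

Let $Z$ be the number of singles in $S$. By Hoeffding's inequality, $\zeta:=\PP(Z<pk/2)=\exp(-\Omega(n))$. The two monotonicity properties of $\psi$ and $m\le k$ give
\begin{equation}\label{eq_psi}
\psi(c)\le(2/p)\,\psi(m)\qquad\text{for all }c\ge pk/2 .
\end{equation}

Consider a pair with upper player $a$, lower player $b$ and $w_b=u$. Put $S'=S\setminus\{a,b\}$ and $y=w(S')+u-q$. Then $S'+b$ has excess $y$, and $S'+a$ has excess $y+\delta$. Define
$$
N(t)=|\{i\in S':w_i>t\}|,\qquad h(t)=\one_{0\le t<u}\ \psi(1+N(t)).
$$
In $S'+b$ player $b$ receives $h(y)$. In $S'+a$ player $a$ receives $\one_{-\delta\le y<u}\,\psi(1+N(y+\delta))\ge h(y)$. If both players are present and $b$ is critical, then $a$ is critical with the same payoff. Hence $J_a\ge J_b$. Separating the coalitions with $e\ge u$, we obtain
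\begin{equation}\label{eq_pair}
0\le J_a-J_b=\E\big[\one_{a\in S,\ u\le e<u+\delta}\ \psi(c(S))\big]+p(1-p)\,\E\big[h(y+\delta)-h(y)\big].
\end{equation}

\emph{The first term.} Its sum over all pairs is $\E[W\psi(c(S))]$, where $W$ counts the pairs $j$ whose upper player is in $S$ and which satisfy $u_j\le e<u_j+\delta$. These $W$ players are critical. By \eqref{eq_window} we have $\E W=O(m\delta/s)$.

If $W\ge1$ and $e\ge u_1$, then $e<u_1+\delta$ and $W\psi(c(S))\le W\psi(W)\le m\psi(m)$. By \eqref{eq_window} this case contributes $O(m\psi(m)\delta/s)$.

If $W\ge1$ and $e<u_1$, then all singles in $S$ are critical, so $c(S)\ge Z$. By \eqref{eq_psi} this case contributes at most $(2/p)\psi(m)\,\E W+m\zeta$.

Altogether the first terms sum to $O(m\psi(m)\delta/s+m\zeta)$.

\emph{The second term.} We compare $h$ with a monotone function that is determined by $\mathcal F$. The vector $w^\circ$ satisfies $w_i^\circ\le w_i\le w_i^\circ+\delta$ and $w_i^\circ\le1$. For $t\ge0$ let $N^\circ(t)=|\{i\in S':w_i^\circ>t\}|$. This function is determined by $\mathcal F$, because $w^\circ$ is constant on each pair and vanishes on the tie-breakers. We have
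\begin{align*}
N^\circ(t)&\le N(t)&&\text{for }t\ge0,\\
N(t)&\le N^\circ(t-\delta)&&\text{for }t\ge\delta,\\
N^\circ(t)&\ge Z&&\text{for }0\le t<u.
\end{align*}
Put $G(t)=\psi(1+\max\{Z,N^\circ(t)\})$ for $t\ge0$, and $G(t)=0$ for $t<0$. Then $G$ is non-decreasing and equals $\psi(1+Z)$ on $[1,\infty)$. We claim that
$$
h(y+\delta)-h(y)\le G(y+\delta)-G(y-\delta).
$$
If $y+\delta\notin[0,u)$, the left hand side is at most zero. Otherwise the first and third relations give $h(y+\delta)\le G(y+\delta)$. In this case also $h(y)\ge G(y-\delta)$. This is trivial for $y<\delta$ and follows from the second relation for $y\ge\delta$. The claim is proved.

Given $\mathcal F$ and $\beta$, the variable $y$ lies in a coset of $\delta\mathbb Z$. The sum of $G(t+\delta)-G(t-\delta)$ over this coset telescopes to $2\psi(1+Z)$. Its terms are non-negative and vanish unless $-\delta\le t\le1+\delta$. Let $Q'=\max_{|t|\le3}\PP(y-\beta=t\mid\mathcal F)$. Since $y$ is the excess with the votes of one pair fixed, the remark after \eqref{eq_Q} gives $\E Q'=O(\delta/s)$. With \eqref{eq_psi} we conclude
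$$
\E\big[h(y+\delta)-h(y)\big]\le2\,\E\big[Q'\,\psi(1+Z)\big]=O\big(\psi(m)\delta/s+\zeta\big).
$$

Summing \eqref{eq_pair} over the $m$ pairs therefore gives $O(m\psi(m)\delta/s+m\zeta)$. This is $O(\theta_n/s)$, by \eqref{eq_delta} and because $m\zeta=O(1/n)$ and $\theta_n/s\ge1/n$. Together with the bound for the tie-breakers we obtain $\Vert J-J^\circ\Vert_1=O(\theta_n/s)$. This completes the proof of Lemma~\ref{lemma_distortion}. \qed

\end{document}
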